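# Risk neutrality in learning algorithms and its exact price

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms that are built to maximize expected reward develop attitudes towards risk. This article determines when these attitudes can be removed completely, and at what cost. Call an algorithm risk-neutral if, in every round and on every menu of lotteries, its choice probabilities are ordered by expected reward. For rewards in $[0,1]$, we find the optimal logarithmic regret of such algorithms, including the constant. The optimal exploration rates are the monotone envelope of the Burnetas–Katehakis rates. Neutrality is therefore asymptotically free with two actions, and can multiply regret by up to $k-1$ with $k$ actions. We also construct a risk-neutral algorithm whose worst-case regret adapts to the unknown noise level $\sigma$, with leading term of order $\sigma\sqrt{kT\log T}$. A bound on rewards is essential: on sub-Gaussian menus, a risk-neutral algorithm chooses every action with probability $1/k$ in every round.

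## 1 Introduction

A learning algorithm decides which products, articles or treatments get tried. Its designer usually cares about their expected reward, but the algorithm also reacts to their noise. Haupt and Narayanan (2022) show that $\varepsilon$-Greedy comes to choose a sure reward over a fair gamble with probability tending to one. They also show that the preference revealed by its choice probabilities can be intransitive, and they ask how to design algorithms with prescribed risk attitudes. The corrections in Haupt and Narayanan (2024) restore neutrality in the limit of infinitely many rounds. We ask for neutrality in every round.

Three levers illustrate the difficulty. Lever A pays $0.5$, lever B pays $0.49$, and lever C pays $1$ with probability $0.49$ and $0$ otherwise. Over $T$ rounds, an asymptotically optimal algorithm tries B about $50\log T$ times and C about $5000\log T$ times. It is efficient because it treats equal means unequally. One can force equal treatment by turning every reward into a coin flip with the same mean. But then B is tried $5000\log T$ times even when C is absent.

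Can an algorithm profit from low noise while never ranking actions by it? The requirement is rigid. It consists of exact identities between choice probabilities, which must hold on all menus, including those on which the algorithm's estimates are misleading.

We prove three results.

1. We determine the optimal instance-dependent regret of risk-neutral algorithms (Theorem 1). Each inferior action must be explored as much as the hardest action that is no better than it, and a single algorithm attains these rates on all menus.
2. We show that exact neutrality is compatible with variance-adaptive worst-case regret (Theorem 2). The leading term is within a factor of order $\sqrt{\log T}$ of what an unconstrained algorithm can achieve.
3. We show that, on the standard class of sub-Gaussian rewards, every algorithm that learns discriminates between some lotteries of equal mean (Theorem 3).

Section 2 gives the model. Sections 3 to 5 prove the three theorems. Section 6 draws consequences for recommendation systems, section 7 reviews earlier work, and section 8 concludes.

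## 2 Model and Definitions

There is a set $A$ of $k\ge2$ actions. A *menu* assigns to each $a\in A$ a lottery $F_a$ with mean $\mu_a$. Lotteries are distributions on $[0,1]$, except in section 5. In round $t$, an algorithm picks $a_t$, using past observations and private randomness, and observes an independent draw from $F_{a_t}$.

Write $\mu^*=\max_a\mu_a$, $\Delta_a=\mu^*-\mu_a$ and $S^*=\{a:\Delta_a=0\}$. The choice probabilities and the regret are
$$P_t(a)=\mathbb P[a_t=a],\qquad \mathrm{Reg}_T=\sum_{t\le T}\sum_a\Delta_aP_t(a).$$
Following Haupt and Narayanan (2022), we read an algorithm's preference from $P_t$.

**Definition 1.** *An algorithm is risk-neutral if, on every menu and in every round,*
$$\mu_a\ge\mu_b\implies P_t(a)\ge P_t(b).$$
*It is strictly risk-neutral if, in addition, $\mu_a>\mu_b$ implies $P_t(a)>P_t(b)$ for all $t\ge2$. It is weakly risk-neutral if $\mu_a=\mu_b$ always implies $P_t(a)=P_t(b)$.*

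Our benchmark uses, for $x\in[0,1)$, the divergence
$$K(G,x)=\inf\{\mathrm{KL}(G,G'):G'\text{ has mean}>x\}=\max_{\lambda\in[0,1]}\mathbb E_{X\sim G}\log\Big(1-\lambda+\lambda\frac{1-X}{1-x}\Big).\tag{1}$$
The second expression is due to Honda and Takemura (2010). The function $K$ is finite and nondecreasing in $x$, and it vanishes exactly when $G$ has mean at least $x$. It is jointly continuous, with the weak topology on $G$. Indeed, restricting to $\lambda\le1-\gamma$ gives a continuous function, which by concavity lies between $(1-\gamma)K$ and $K$.

An algorithm is *consistent* if $\mathrm{Reg}_T=o(T^\gamma)$ for every $\gamma>0$ on every menu with $\mu^*<1$. Burnetas and Katehakis (1996) show that, on such menus, consistency implies
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}P_t(a)\ge\frac1{K(F_a,\mu^*)}\qquad(a\notin S^*).\tag{2}$$
Without a neutrality constraint, these rates are attainable (Honda and Takemura, 2010).

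**Example 1 (Rounding).** Replace each reward $r$ by a Bernoulli$(r)$ draw, as in Agrawal and Goyal (2012), and pass it to an algorithm that treats labels symmetrically. The result is weakly risk-neutral.

However, any algorithm whose choice probabilities depend only on the means has the same regret on a menu as on the Bernoulli menu with those means. If it is consistent, its exploration rates are at least $1/\mathrm{kl}(\mu_a,\mu^*)$, where $\mathrm{kl}$ is the Bernoulli divergence. Its worst-case regret is at least of order $\sqrt{kT}$ (Auer et al., 2002), even on menus of sure rewards.

## 3 The Price of Risk Neutrality

On a menu with $\mu^*<1$, define for $a\notin S^*$
$$\eta_a=\max\Big\{\frac1{K(F_b,\mu^*)}:\ \mu_b\le\mu_a\Big\}.\tag{3}$$

**Theorem 1.** *Every consistent risk-neutral algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge\sum_{a\notin S^*}\Delta_a\eta_a$$
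*on every menu with $\mu^*<1$. There is a strictly risk-neutral algorithm for which $\mathrm{Reg}_T/\log T$ converges to this bound on every such menu.*

*The optimal constant for weakly risk-neutral algorithms is obtained by replacing $\mu_b\le\mu_a$ with $\mu_b=\mu_a$ in (3).*

The work lies in the construction. An efficient learner concentrates on a set $S$ once a statistical test says that $S$ beats the other actions. Such tests occasionally separate two tied actions, and how often they do depends on the lotteries. We pass the learner's decision through a *gate* driven by
$$z_S=\prod_{b\in S,\ c\notin S}(\mu_b-\mu_c).$$
This product has a bounded unbiased estimator, and it vanishes whenever $S$ splits a tie. In that case the gate makes play exactly uniform on average. If $S$ really is better than the rest, the gate soon opens for good.

*Proof.* Under risk neutrality, $\sum_{t\le T}P_t(a)\ge\sum_{t\le T}P_t(b)$ whenever $\mu_b\le\mu_a$. Under weak neutrality, equality holds whenever $\mu_b=\mu_a$. Both lower bounds follow from (2).

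For the construction, set
$$\Lambda(t)=\lceil\log^2(t+1)\rceil,\qquad\varepsilon_t=\frac1{t\Lambda(t)},\qquad f(t)=\log\big(4k^2t\Lambda(t)^2\big).$$
Then $\sum_t\varepsilon_t<\infty$ and $f(t)\sim\log t$.

The algorithm has a favorite, a learner, and one gate for each nonempty proper subset $S\subset A$. A reward is shown only to the component that picked the action. We may therefore give each component its own independent randomization and its own i.i.d. reward sequence for each action.

**The favorite.** Round 1 plays a uniform action. With probability equal to its reward, this action becomes the favorite. Otherwise the favorite is a fresh uniform action. In each round $t\ge2$, an independent coin selects the favorite with probability $\varepsilon_t$, and the other components wait. All remaining rounds go to the learner.

**The learner.** Let $n_a,\hat F_a,\hat\mu_a$ be the number, empirical distribution and mean of the learner's rewards from $a$. A nonempty proper set $S$ is *acceptable* in round $t$ if all $n_a\ge1$ and both of the following hold.

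- The values $\hat\mu_b$, $b\in S$, differ by at most $(\min_{b\in S}n_b)^{-1/3}$.
- For some $x\in(0,1)$,
$$\hat\mu_b-\sqrt{2f(t)/n_b}\ge x\quad(b\in S),\qquad n_cK(\hat F_c,x)\ge f(t)+\log(n_c+1)\quad(c\notin S).\tag{4}$$

Suppose that no exploration block is in progress. If some set is acceptable, the learner takes the first such $S$ in a fixed order and plays an *$S$-round*. It picks each $b\in S$ with probability $1/(2k)$, and with the remaining probability it calls the gate of $S$. If no set is acceptable, it starts its next exploration block and runs it to the end.

Block $j$ has three stages.

1. Play $j$ independent uniform actions. Let $\tilde F_a,\tilde\mu_a,\tilde\mu^*$ be the estimates from this stage alone, and put
$$w_a=\min\Big\{j,\ \max\big\{1/K(\tilde F_b,\tilde\mu^*):\tilde\mu_b\le\tilde\mu_a+j^{-1/3}\big\}\Big\},\tag{5}$$
with $1/0=\infty$. List these weights in order of decreasing $\tilde\mu_a$. The list is nonincreasing. If an action was not seen, or if $\tilde\mu^*=1$, use the list $(1,\dots,1)$.
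2. Play $j$ more uniform actions and round their rewards as in Example 1. Rank the actions by their numbers $B_a$ of ones, breaking ties uniformly. Give the $i$th weight in the list to the action ranked $i$th.
3. Play $j^4$ independent actions with probabilities proportional to the assigned weights.

**The gate of $S$.** Whenever the gate holds enough unused rewards, it forms
$$Z=\prod_{b\in S,\ c\notin S}\big(X_b^{(c)}-X_c^{(b)}\big)\in[-1,1].$$
Each $X_a^{(\cdot)}$ is a different reward of action $a$. The gate then draws a sign $\zeta\in\{-1,1\}$ with conditional mean $Z$. The successive signs are i.i.d. with mean $z_S$.

Write $\mathbb P_z$ for the law of i.i.d. signs with mean $z$, and let
$$\tau=\min\big\{n\ge1:\zeta_1+\dots+\zeta_n\ge\sqrt{2n\log(8kn^2)}\big\}.$$
Hoeffding's inequality gives $\mathbb P_0[\tau<\infty]\le1/(4k)$.

At the gate's $s$th call, let $m_s$ be the smaller of $\Lambda(s)$ and the number of signs formed so far. If $\tau\le m_s$, the gate is *open* and plays uniformly on $S$. Otherwise it plays uniformly outside $S$ with probability
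$$\frac{q}{\mathbb P_0[\tau>m]}\bigg|_{m=m_s},\qquad\text{where }q=\frac{2(k-|S|)}{2k-|S|},\tag{6}$$
and uniformly on $S$ with the remaining probability. Since $q\le1-1/(2k)$, the number in (6) lies in $[q,1-1/(4k)]$.

The learner never uses anything that a gate observes. Also, the sequence of a gate's actions, indexed by its calls, is independent of the other components.

**Claim 1.** *At its $s$th call, the gate plays outside $S$ with probability $q\,h_s(z_S)$, where $h_s$ is nonincreasing,*
$$|h_s(z)-1|\le\Lambda(s)|z|,\qquad\text{and}\qquad\sum_sh_s(z)<\infty\ \text{ if }z>0.$$

*Proof.* Consider a copy of the gate that always uses (6), and let $\bar m_s$ be its value of $m_s$. Its actions do not depend on reward values. Thus $\bar m_s$ is independent of the signs, and its law does not depend on the menu. The gate agrees with the copy until it opens, so it is closed at call $s$ exactly when $\tau>\bar m_s$. This gives the stated probability, with
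$$h_s(z)=\sum_m\mathbb P[\bar m_s=m]\,\frac{\mathbb P_z[\tau>m]}{\mathbb P_0[\tau>m]}.$$
A monotone coupling of the signs shows that $\mathbb P_z[\tau>m]$ is nonincreasing in $z$ and differs from $\mathbb P_0[\tau>m]$ by at most $m|z|/2$. The denominators are at least $1/2$, which proves the first two properties.

For the third, use $h_s(z)\le2\mathbb P[\bar m_s<\Lambda(s)]+2\mathbb P_z[\tau>\Lambda(s)]$. The copy plays every action with probability bounded away from zero, so the first term is exponentially small in $s$. For $z>0$ and large $s$, Hoeffding's inequality bounds the second by $2e^{-z^2\Lambda(s)/8}$, which is summable. □

Call $S$ *separating* if each of its actions has a strictly larger mean than each action outside it.

**Claim 2.** *The probability that a non-separating set is acceptable in round $t$ is at most $2ke^{-f(t)}$.*

*Proof.* Let $X_1,X_2,\dots$ be the learner's rewards from an action with mean $\mu<1$, and let $\hat F^n$ be the empirical distribution of the first $n$. The process
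$$L_n=\int_0^1\prod_{i\le n}\Big(1-\lambda+\lambda\frac{1-X_i}{1-\mu}\Big)d\lambda$$
is a nonnegative martingale starting at one. The integrand is a nonnegative combination of the polynomials $\binom ni\lambda^i(1-\lambda)^{n-i}$. Each of these is at most one and has integral $1/(n+1)$. By (1), therefore, $(n+1)L_n\ge\exp(nK(\hat F^n,\mu))$.

Ville's inequality now shows that, except with probability $e^{-f(t)}$, we have $nK(\hat F^n,\mu)<f(t)+\log(n+1)$ for all $n$. In that case the second inequality in (4) forces $\mu_c<x$. An action of mean one never satisfies that inequality.

By Hoeffding's inequality and a union bound over $n_b\le t$, the first inequality in (4) forces $\mu_b>x$, except with probability $te^{-4f(t)}\le e^{-f(t)}$. Summing over actions proves the claim. □

**Claim 3.** *If $\mu_a\ge\mu_b$ and $t\ge2$, then $P_t(a)-P_t(b)\ge\varepsilon_t(\mu_a-\mu_b)/(2k)$.*

*Proof.* We split $P_t(a)-P_t(b)$ according to the type of round $t$. The favorite contributes exactly $\varepsilon_t(\mu_a-\mu_b)/k$.

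For blocks, condition on the favorite's coins and on the history at the start of a block. Block lengths are fixed, so this determines whether round $t$ belongs to the block, and to which stage. The first two stages contribute zero.

For the third stage, condition also on the list of weights. The counts $(B_c)_{c\in A}$ are cells of a multinomial with probabilities $\mu_c/k$. An outcome with $B_a>B_b$ is at least as likely as the outcome with these two counts exchanged. In the former, $a$ receives at least the weight of $b$. Exchanging the counts reverses the expected difference in weights. Blocks therefore contribute a nonnegative amount.

Finally, condition on the coins and on the learner's history before an $S$-round. Suppose that the next call of the gate would be its $s$th, so that $s\le t$, and put $h=h_s(z_S)$. By Claim 1, each action outside $S$ has probability
$$\Big(1-\frac{|S|}{2k}\Big)\frac{qh}{k-|S|}=\frac hk.$$
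Each action inside $S$ then has probability $h/k+(1-h)/|S|$. There are three cases.

- If $a$ and $b$ lie on the same side of $S$, the difference is zero.
- If they lie on different sides and $S$ is separating, then $a\in S$ and $z_S>0$. Hence $h\le1$, and the difference is nonnegative.
- Otherwise $\pm(\mu_a-\mu_b)$ is a factor of $z_S$, and the other factors lie in $[-1,1]$. The difference is at least $-\Lambda(t)(\mu_a-\mu_b)$.

By Claim 2, the last case costs at most $2ke^{-f(t)}\Lambda(t)(\mu_a-\mu_b)=\varepsilon_t(\mu_a-\mu_b)/(2k)$. □

Round 1 is uniform, so the algorithm is strictly risk-neutral. To bound its regret, fix a menu with $\mu^*<1$ and $k^*=|S^*|<k$. Fix $\gamma\in(0,1/4)$, and choose $x\in(0,\mu^*)$ such that $K(F_c,x)>(1-\gamma)K(F_c,\mu^*)$ for all $c\notin S^*$. Constants below may depend on the menu and on $\gamma$.

Let $n^*$ be the smallest positive integer such that, for all $n\ge n^*$, the first $n$ terms of the learner's reward sequences satisfy
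$$|\hat\mu_a^n-\mu_a|\le\tfrac12n^{-1/3}\quad(a\in A),\qquad nK(\hat F^n_c,x)-\log(n+1)\ge(1-\gamma)nK(F_c,\mu^*)\quad(c\notin S^*).\tag{7}$$
All moments of $n^*$ are finite. This follows from the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities and the continuity of $K$.

**Claim 4.** *The total expected regret outside blocks is finite.*

*Proof.* The favorite is played a finite expected number of times. By Claim 2, so are $S$-rounds with non-separating $S$.

A separating set $S\ne S^*$ contains two different means. By (7), it fails the first acceptability condition once each of its actions has $n^*+C$ observations, for a suitable constant $C$. Each $S$-round gives the learner an observation of each $b\in S$ with probability $1/(2k)$, using draws that are independent of the reward sequences. The expected number of $S$-rounds is thus at most $2k^2\,\mathbb E[n^*+C]$.

In $S^*$-rounds, regret arises only when the gate plays outside $S^*$. Since $z_{S^*}>0$, Claim 1 applies. □

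**Claim 5.** *The expected number of plays of $c\notin S^*$ in blocks up to round $T$ is at most $(\eta_c+o(1))\log T$.*

*Proof.* Call block $j$ *regular* if it plays each $c\notin S^*$ between $(1-\gamma)\eta_cj^3/k^*$ and $(1+\gamma)\eta_cj^3/k^*$ times, and each $b\in S^*$ at least $j^4/(2k)$ times.

Given that block $j$ starts, the following hold except with probability $O(e^{-\alpha j^{1/3}})$, for some $\alpha>0$. Each $\tilde\mu_a$ is within $j^{-1/3}/2$ of $\mu_a$. Each $\tilde F_a$ lies in a prescribed neighborhood of $F_a$. The ranking puts larger means first.

For large $j$, the set of actions $b$ in (5) is then exactly $\{b:\mu_b\le\mu_a\}$. Optimal actions receive weight $j$, and each other action $c$ receives a weight within a factor $1\pm\gamma/2$ of $\eta_c$. The order within ties is irrelevant, because tied actions have the same $\eta$. Chernoff's bound for the third stage shows that block $j$ is irregular with probability $O(e^{-\alpha j^{1/3}})$. The index $J_0$ of the last irregular block, taken to be zero if there is none, therefore has finite moments of all orders.

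Put $J_1=C(1+J_0+n^*)$ with $C$ large. After $J\ge J_1$ blocks, all $n_a\ge n^*$, and
$$n_c\ge(1-2\gamma)\frac{\eta_cJ^4}{4k^*}\quad(c\notin S^*),\qquad n_b\ge\frac{J^5}{20k}\quad(b\in S^*).$$
Define $J_T$ by $(1-\gamma)(1-2\gamma)J_T^4=4k^*f(T)$. If also $J\ge J_T$, then $S^*$ is acceptable in all remaining rounds up to $T$, for the following reasons.

- The first acceptability condition follows from (7).
- The inequality for $c$ in (4) follows from (7) and $\eta_cK(F_c,\mu^*)\ge1$.
- The inequality for $b$ holds because $n_b^{-1/3}/2+\sqrt{2f(T)/n_b}=O(J^{-1/2})$, which is below $\mu^*-x$ for large $C$.

So at most $\max\{J_1,J_T\}+1$ blocks start by round $T$. The first $J_1+1$ blocks contain $O(J_1^5)$ rounds, and later ones are regular. The expected number of plays of $c$ is at most
$$O(1)+(1+\gamma)\frac{\eta_c(J_T+2)^4}{4k^*}.$$
Divide by $\log T$, let $T\to\infty$, and then let $\gamma\to0$. □

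Claims 4 and 5 give the upper bound. They also give consistency, so the lower bound applies and the limit exists.

For weak neutrality, replace the condition in (5) by $|\tilde\mu_b-\tilde\mu_a|\le j^{-1/3}$. The list of weights need no longer be monotone. But if $\mu_a=\mu_b$, the counts $B_a$ and $B_b$ are exchangeable, and every contribution in Claim 3 is zero. Claims 4 and 5 hold as written with the modified $\eta$. □

The lower-order term in Theorem 1 depends on the product $z_{S^*}$ and can be very large. The theorem thus says little about near-ties at a fixed horizon, where risk attitudes matter most. We treat this case next.

## 4 Risk Neutrality in the Worst Case

Let $\sigma^2$ be the largest variance on the menu. Rescaling the lower bound of Auer et al. (2002) shows that every algorithm has worst-case regret at least of order $\sigma\sqrt{kT}$ over menus with variances at most $\sigma^2$, for $T\ge k$.

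**Theorem 2.** *There is a risk-neutral algorithm, knowing neither $\sigma$ nor $T$, such that on every menu and for all $T\ge k$,*
$$\mathrm{Reg}_T\le C\big(\sigma\sqrt{kT\log T}+k^{2/3}T^{1/3}\log^2T\big),$$
*where $C$ is a universal constant.*

We would like to keep each action with a probability that is a steep increasing function of its mean alone. A polynomial of the mean has an unbiased estimator. We show that this estimator is a valid probability when the data have low variance, although it can be huge otherwise.

We multiply it by an independent variance check and average over all orderings of the data. The result is nearly a valid probability on *every* data set, and its expectation still factors exactly. Small signed weights absorb the remaining defect. The factors that depend on risk combine into one number common to all actions, which cannot affect their order.

*Proof.* It suffices to treat a known horizon. Restarting on intervals of lengths $k,2k,4k,\dots$ preserves neutrality and changes only $C$.

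Put
$$v_0=(k/T)^{1/3}\log T,\qquad\beta=T^{-4},\qquad M=\lceil800\log T\rceil.$$
If $v_0>1$, uniform play meets the bound, so assume $v_0\le1$. All constants in this proof are universal.

For a polynomial $\rho$ of degree at most $N$, let $\psi$ be the unique symmetric function of $N$ variables that is affine in each variable and satisfies $\psi(\mu,\dots,\mu)=\rho(\mu)$. On i.i.d. rewards with mean $\mu$, we have $\mathbb E\psi=\rho(\mu)$.

**Claim 6.** *Suppose that $\rho$ has degree at most $D\le N$ and that $|\rho|\le1$ on $[-1,2]$. Let $x\in[0,1]^N$ have mean $\bar x$, and let $V=\frac1N\sum_i(x_i-m)^2$ for any $m$. Then, for a universal $C_0\ge1$,*
$$|\psi(x)-\rho(\bar x)|^2\le\exp(C_0D^2V/N)-1.$$

*Proof.* The case $V=0$ is trivial. Put $y_i=x_i-\bar x$, and let $e_r$ be the $r$th elementary symmetric polynomial. By uniqueness, $\psi$ can be expanded around any center, so
$$\psi(x)=\sum_{r=0}^D\frac{\rho^{(r)}(\bar x)}{r!}\,\frac{e_r(y)}{\binom Nr}.$$
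Since $\sum_iy_i=0$ and $\sum_iy_i^2\le NV$, every complex $z$ satisfies
$$\Big|\prod_i(1+zy_i)\Big|^2=\prod_i\big(1+2y_i\operatorname{Re}z+|z|^2y_i^2\big)\le e^{|z|^2NV}.$$
Cauchy's estimate on the circle $|z|^2=r/(NV)$ gives $|e_r(y)|\le(eNV/r)^{r/2}$.

Bernstein's lemma states that a polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $|z+\sqrt{z^2-1}|^D$ on $\mathbb C$, for the branch of modulus at least one. After an affine change of variable, it gives $|\rho(\bar x+z)|\le e^{CD|z|}$ for all $z$. Cauchy's estimate on $|z|=r/D$ then gives $|\rho^{(r)}(\bar x)|/r!\le(e^CD/r)^r$.

As $\binom Nr\ge(N/r)^r$, the $r$th term is at most $(\xi/r)^{r/2}$ in absolute value, where $\xi=e^{2C+1}D^2V/N$. By Cauchy–Schwarz,
$$\Big(\sum_{r\ge1}(\xi/r)^{r/2}\Big)^2\le\sum_{r\ge1}2^{-r}\sum_{r\ge1}\frac{(2\xi)^r}{r!}=e^{2\xi}-1.\qquad\square$$

Fix a variance bound $v\in(0,3]$, a center $m\in[0,1]$, a threshold $\theta\in[-1,1]$ and a resolution $\delta=3/d$, with $d$ an odd positive integer. Set
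$$n_0=\lceil8M/v\rceil,\qquad N=\lceil2000\,C_0vd^2\rceil+n_0,\qquad n=MN+n_0.$$
Note that $N\ge2d$. Given $n_0$ rewards from a lottery $G$, let $\chi$ be the indicator that their average of $(X-m)^2$ is at most $2v$. Call $\chi/(1+3\beta)$ a *stand-in weight*, and denote its mean by $\kappa(G)$. This mean does not depend on $\theta$ or $\delta$.

**Claim 7.** *There is a nondecreasing $H:[0,1]\to[0,1]$, with $H(\mu)\le\beta$ for $\mu\le\theta-\delta$ and $H(\mu)\ge1-\beta$ for $\mu\ge\theta+\delta$, that has the following property. From $n$ rewards one can generate a verdict $Y\in\{0,1\}$ and a weight $w\in[-\beta,1]$ such that, for every lottery $G$ with mean $\mu$,*
$$\mathbb E[wY]=\kappa(G)H(\mu),\qquad\mathbb E[w(1-Y)]=\kappa(G)(1-H(\mu)).\tag{8}$$
*If $\mathbb E_G(X-m)^2\le v$, then $1-\kappa(G)\le4\beta$.*

*Proof.* Let $\mathsf T_d$ be the Chebyshev polynomial, and define
$$Q(y)=\frac1{8d}\int_0^y\Big(\frac{\mathsf T_d(s)}s\Big)^2ds,\qquad\rho(\mu)=\frac12+Q\Big(\frac{\mu-\theta}3\Big).$$
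The polynomial $Q$ is odd and increasing, and has degree $2d-1$. On $[-1,1]$ we have $|\mathsf T_d(s)|=|\sin(d\arcsin s)|\le\min\{1,d|s|\}$, so $|Q|\le1/4$ there. On $[0,1/d]$ we have $|\mathsf T_d(s)|\ge2ds/\pi$, so $Q(1/d)\ge1/20$. By Hoeffding's inequality,
$$H(\mu)=\mathbb P\big[\mathrm{Bin}(M,\rho(\mu))>M/2\big]$$
has the required shape.

Split the rewards into $M$ groups of size $N$ and one group of size $n_0$. Compute $\chi$ from the last group. From group $i\le M$, compute the estimator $\psi_i$ of $\rho(\mu)$ and the average $V_i$ of $(X-m)^2$. Since $\rho\in[1/4,3/4]$ on $[0,1]$, Claim 6 with $D=2d$ gives
$$V_i\le24v\implies\psi_i\in[0,1],\qquad|\psi_i|+|1-\psi_i|\le3e^{V_i/(1000v)}.$$
Define
$$\Psi_1=\sum_{I\subseteq\{1,\dots,M\},\,|I|>M/2}\ \prod_{i\in I}\psi_i\prod_{i\notin I}(1-\psi_i),\qquad\Psi_0=1-\Psi_1.$$
Let $\Gamma_j$ be the average of $\chi\Psi_j$ over all orderings of the $n$ rewards. Independence of the groups gives
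$$\mathbb E\Gamma_1=H(\mu)\,\mathbb E\chi,\qquad\mathbb E\Gamma_0=(1-H(\mu))\,\mathbb E\chi.$$
Moreover, $0\le\Gamma_0+\Gamma_1\le1$.

We next show that $\Gamma_j\ge-\beta^2$ on every data set. Fix the data, and let $\bar V$ be their average of $(X-m)^2$. In every ordering, $\sum_iV_i\le2M\bar V$, so
$$|\Psi_j|\le3^M\exp\big(M\bar V/(500v)\big).$$
In a uniform ordering, each group is a sample without replacement, to which Chernoff's bounds apply (Hoeffding, 1963, Theorem 4).

- If $\bar V\le4v$, then $\Psi_j\ge0$ unless some $V_i>24v$. This has probability at most $M2^{-24vN}\le M2^{-192M}$. Hence $\Gamma_j\ge-e^{-M}$.
- If $\bar V>4v$, then $\chi=1$ has probability at most $e^{-n_0\bar V/8}\le e^{-M\bar V/v}$. Hence $|\Gamma_j|\le3^Me^{-3.99M}\le e^{-M}$.

As $e^{-M}\le\beta^2$, the bound follows.

Now put $g_j=\max\{\Gamma_j,0\}+\beta$, so that $g_0+g_1\le1+3\beta$. Draw $Y=j$ with probability $g_j/(g_0+g_1)$, and set
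$$w=\frac{\Gamma_Y}{g_Y}\cdot\frac{g_0+g_1}{1+3\beta}.$$
Then $w\in[-\beta,1]$, and (8) holds. Finally, if $\mathbb E_G(X-m)^2\le v$, Chernoff's bound gives $1-\mathbb E\chi\le e^{-n_0v/3}\le\beta$, so $1-\kappa(G)\le4\beta$. □

We now describe the algorithm. A *sweep* plays all $k$ actions in uniformly random order. Write $u$ for the uniform distribution on $A$ and $u_S$ for that on $S$, with $u_\emptyset=u$.

**The pilot.** Use $\lceil8M/v_0\rceil$ sweeps to compute sample means $m_a$. Use as many further sweeps to compute the averages $\hat V_a$ of $(X-m_a)^2$. Put $v=v_0+2\max_a\hat V_a$. From now on, action $a$ is treated with variance bound $v$ and center $m_a$. Let $\delta_r=3^{-r}$, and let $n_r$ be the sample size $n$ for resolution $\delta_r$.

**The sieves.** Run sieves of depths $R=1,2,\dots$ until round $T$. Sieve $R$ uses thresholds $\theta_1,\dots,\theta_{R-1}$ from earlier sieves, and otherwise only fresh data. It starts with $Rn_0$ sweeps, which supply $R$ independent stand-in weights for each action. It then sets the active set to $S=A$ and the total weight to $W=1$, and runs phases $r=1,\dots,R$.

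Phase $r$ lasts $2kn_r$ rounds. Given $(S,W)$, the action in each of these rounds has law
$$p=u+W(u_S-u).\tag{9}$$
The weight $W$ will be a product of numbers in $[-\beta,1]$, and so lies in that interval. Thus $p$ is a probability vector with $p(a)\ge1/(2k)$ on $S$.

To implement (9), label each stretch of $2k$ rounds by a uniformly random arrangement of the $k$ actions and $k$ blanks. If the label is an active action, play it and record the reward. Otherwise draw from the normalization of $p-\mathbf 1_S/(2k)$ and ignore the reward. This records exactly $n_r$ rewards from each active action.

After a phase $r<R$, apply Claim 7 with $(\theta_r,\delta_r)$ to each active action, and drop those with verdict zero. Each action dropped earlier supplies an unused stand-in weight. Multiply $W$ by all $k$ weights.

After phase $R$, set $\theta_R$ to the largest sample mean recorded in that phase, minus $2\delta_R$. If $S$ is empty, set $\theta_R=0$.

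**Claim 8.** *The algorithm is risk-neutral.*

*Proof.* Each round of a sweep is uniform. For the other rounds, condition on everything before the current sieve. This fixes its parameters and its timetable.

Let $\omega_a$ be the product of the weights of action $a$ over the first $r$ phases. The pairs $(\omega_a,\mathbf 1_{a\in S})$ are independent across actions. Write $\kappa_a$ for the mean of a stand-in weight of $a$. Let $\pi_a=\prod_{i\le r}H_i(\mu_a)$, where $H_i$ is the function used in phase $i$. By (8),
$$\mathbb E[\omega_a\mathbf 1_{a\in S}]=\kappa_a^r\pi_a,\qquad\mathbb E[\omega_a\mathbf 1_{a\notin S}]=\kappa_a^r(1-\pi_a).$$
The stand-ins ensure that the factor is $\kappa_a^r$ no matter when $a$ was dropped.

Let $S^\circ$ contain each $a$ independently with probability $\pi_a$, and put $\bar\kappa=\prod_a\kappa_a^r\ge0$. In phase $r+1$, the expectation of (9) is exactly $u+\bar\kappa(\mathbb Eu_{S^\circ}-u)$. Its entries at $a$ and $b$ differ by
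$$\bar\kappa\,(\pi_a-\pi_b)\,\mathbb E\Big[\frac1{1+|S^\circ\setminus\{a,b\}|}\Big].$$
The functions $H_i$ are nondecreasing and common to all actions, so this is nonnegative when $\mu_a\ge\mu_b$. □

It remains to bound the regret. By the Hoeffding and Chernoff bounds, except with probability $O(k\beta)$ the pilot gives
$$\max_a\mathbb E_{F_a}(X-m_a)^2\le v\le C(\sigma^2+v_0).$$
Condition on such a pilot. There are $O(\log T)$ sieves, and hence $O(k\log^2T)$ verdicts, weights and sample means.

Each weight has $\mathbb E[1-w]\le4\beta$. By (8), a verdict keeps an action with mean at most $\theta_r-\delta_r$, or drops one with mean at least $\theta_r+\delta_r$, with probability at most $5\beta$. By Bernstein's inequality, a sample mean in phase $r$ errs by more than $\delta_r$ with probability at most $2\beta$. All these failures together contribute $O(1)$ to the regret. So does the difference $(1-W)(u-u_S)$ between $p$ and $u_S$, because $1-W$ is at most the sum of the terms $1-w$.

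In the absence of failures, induction shows that optimal actions stay active and that $\theta_r\in[\mu^*-3\delta_r,\mu^*-\delta_r]$. Every action active in phase $r$ then has gap at most $4\delta_{r-1}=12\cdot3^{-r}$. Since $n_r\le CM(v9^r+n_0)$, sieve $R$ costs at most $CkM(v3^R+n_0)$, including its sweeps.

If sieve $R\ge2$ starts, then sieve $R-1$ has finished, so $kMv9^{R-1}\le T$. Summing over sieves and adding the pilot gives a regret of at most
$$C\sqrt{vkT\log T}+Ck\log^3T/v_0.$$
Substituting the bound on $v$ and the value of $v_0$ completes the proof. □

## 5 Risk Attitudes under Unbounded Rewards

Both constructions use a known bound on rewards. In bandit theory, such a bound can usually be replaced by the sub-Gaussian condition $\mathbb Ee^{\lambda(X-\mu)}\le e^{\lambda^2/2}$ for all $\lambda$. For neutrality it cannot.

**Theorem 3.** *Allow real-valued rewards, and fix a round $t$. Suppose that $P_t(a)=P_t(b)$ whenever $\mu_a=\mu_b$, on every menu of sub-Gaussian lotteries. Then $P_t(a)=1/k$ for every action on every menu.*

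In particular, weak neutrality on sub-Gaussian menus forces linear regret whenever two means differ. The reason is that an exact identity extends beyond the class on which it was imposed. The rare-outlier argument of Bahadur and Savage (1956) then applies.

*Proof.* Fix $a\ne b$. We can write $\Phi(F)=P_t(a)-P_t(b)$ as the expectation of a function $\phi$ of the first $t$ rewards of each action, with $|\phi|\le1$. We may take $\phi$ to be symmetric in the rewards of each action. On menus supported on a finite set $E$, the function $\Phi$ is a polynomial in the point masses.

Let $E$ have diameter $B$. Every lottery on $E$ with variance below $e^{-2B^2}$ is sub-Gaussian. For $|\lambda|\ge2B$, use $e^{|\lambda|B}\le e^{\lambda^2/2}$. For smaller $|\lambda|$, Taylor's formula bounds the moment generating function by $1+\lambda^2e^{2B^2}\mathrm{Var}(X)/2$.

Choose such a lottery $G$ with full support on $E$. Within the affine space $\{\mu_a=\mu_b\}$, the polynomial $\Phi$ vanishes near $(G,\dots,G)$. It therefore vanishes on that whole space. As $E$ was arbitrary, $\Phi=0$ on all finitely supported menus with $\mu_a=\mu_b$.

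Now take any finitely supported menu, say with $\mu_a>\mu_b$. Mixing $F_b$ with a point mass at a large value $y$, with weight $(\mu_a-\mu_b)/(y-\mu_b)$, equalizes the two means. It changes $\Phi$ by $O(t/y)$. Letting $y\to\infty$ shows that $\Phi=0$ on every finitely supported menu.

On each $E$, the polynomial $\Phi$ is homogeneous in each action's point masses, and its coefficients are positive multiples of the values of $\phi$. Hence $\phi=0$ everywhere, and $\Phi=0$ on every menu. □

## 6 Impact of Risk Neutrality on Recommendation Systems

Haupt and Narayanan (2022) argue that competition drives content creators towards equal expected quality, so that the algorithm's risk attitude decides who gets demand. Under either of our algorithms, creators of equal quality receive exactly equal expected demand at every date. If all qualities are equal, each creator receives the expected share $1/k$, whatever noise they choose.

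The cost to the platform is a comparison of three regret constants:
$$C_{\rm free}=\sum_{a\notin S^*}\frac{\Delta_a}{K(F_a,\mu^*)},\qquad C_{\rm neutral}=\sum_{a\notin S^*}\Delta_a\eta_a,\qquad C_{\rm round}=\sum_{a\notin S^*}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu^*)}.$$

**Proposition 1.** *We have $C_{\rm free}\le C_{\rm neutral}\le\min\{(k-1)C_{\rm free},\,C_{\rm round}\}$. The factor $k-1$ is sharp, and $C_{\rm round}/C_{\rm neutral}$ is unbounded.*

*Proof.* The first inequality is immediate. Let $b$ attain the maximum in (3). Then $\Delta_a\le\Delta_b$, so $\Delta_a\eta_a\le C_{\rm free}$. By data processing, $K(F_b,\mu^*)\ge\mathrm{kl}(\mu_b,\mu^*)\ge\mathrm{kl}(\mu_a,\mu^*)$. Summing over $a$ gives both upper bounds.

Now take one action of mean $1/2$ and $k-1$ actions of mean $1/2-\Delta$, and let $\Delta\to0$. An inferior sure action has $\Delta/K=\Delta/\log(1+2\Delta)\to1/2$. An inferior Bernoulli action has $\Delta/K\sim1/(2\Delta)$. If one inferior action is Bernoulli and the others are sure, $C_{\rm neutral}/C_{\rm free}\to k-1$. If all are sure, $C_{\rm round}/C_{\rm neutral}\to\infty$. □

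The same example shows that, for $k\ge3$, no algorithm attaining (2) on all menus is even weakly risk-neutral. On the other hand, weak neutrality has no first-order cost on menus whose inferior actions have distinct means.

## 7 Related Work

**Risk attitudes that emerge from learning.** The hot stove effect, by which adaptive sampling disadvantages noisy alternatives, is studied by Denrell and March (2001) and Denrell (2007). The work closest to ours is that of Haupt and Narayanan (2022, 2024). Their corrections by reweighting and by optimism are asymptotic, and the latter builds on the analysis of tied arms by Kalvit and Zeevi (2021).

Börgers et al. (2004) and Oyarzun and Sarin (2013) characterize learning rules by their expected one-step motion. With two actions and a uniform start, the rule of Cross (1973) is risk-neutral in our sense, because the probability of the better action is a submartingale. We know of no earlier determination of optimal regret under exact neutrality.

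**Fairness and stability in bandits.** Joseph et al. (2016) require that, with high probability, conditional choice probabilities never favor a worse arm. Their requirement is pathwise but may fail, while ours is in expectation but exact. Our $S$-rounds resemble their uniform play on a top set. Chen and Lu (2026) study the trade-off between regret and the variability of realized allocations, which our definition does not restrict.

**Sources of the techniques.** Alternating between certified exploitation and exploration at estimated rates follows Combes et al. (2017). Claim 2 uses the mixture bound of Cover and Ordentlich (1996); see Agrawal et al. (2021) for its use in bandits. The gate contains a test of power one (Robbins, 1970). Variance-adaptive regret without neutrality goes back to Audibert et al. (2009).

Absorbing small violations of monotonicity with a strictly monotone rule is an idea of Hartline and Lucier (2010). Claim 7 is a relative of the Bernoulli factory (Keane and O'Brien, 1994), which Dughmi et al. (2017) use to obtain exact incentive properties from samples. Signed weights are familiar in simulation (Lyne et al., 2015), and bounds on $e_r$ like the one in Claim 6 appear in Gopalan and Yehudayoff (2020).

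## 8 Conclusion and Discussion

With bounded rewards, an algorithm can rank actions exactly by expected value in every round and still benefit from low noise. To first order, it pays only for the additional exploration that this ranking itself requires. Under a sub-Gaussian assumption alone, no algorithm that learns can do so.

### 8.1 Decision Theory for Algorithms

Say that an algorithm *has a preference* if there is one binary relation $\succsim$ on lotteries such that $P_t(a)\ge P_t(b)\iff F_a\succsim F_b$, on all menus and for all $t\ge2$.

**Proposition 2.** *If an algorithm has a preference and has sublinear regret on every menu, then $\succsim$ is the order of expected values.*

*Proof.* Let $G$ have a larger mean than $G'$. On the menu $(G,G',\dots,G')$, sublinear regret gives $P_t(1)>P_t(2)$ for some $t\ge2$. So $G$ is strictly preferred on every menu and in every round $t\ge2$.

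If the means are equal, mix $G$ with a small mass at one and $G'$ with a small mass at zero. As $P_t$ is continuous in total variation, $G\succsim G'$. The reverse follows by symmetry. □

Theorem 1 thus shows that a no-regret algorithm can have a preference satisfying the expected utility axioms. By Proposition 2, it also gives the exact price that a consistent algorithm pays for having any preference at all. Applying our algorithms to utilities of rewards, normalized to $[0,1]$, implements any bounded von Neumann–Morgenstern risk attitude, with regret measured in utility.

### 8.2 Avenues for Future Research

We have not shown that the factor $\sqrt{\log T}$ or the additive term in Theorem 2 is necessary. Theorems 1 and 2 use different algorithms, neither of which is tuned for practical use, and it would be valuable to obtain both guarantees from one simple rule. Finally, deployed recommendation systems share information across users and items. The price of neutrality in such structured problems remains open.
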